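\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\wh}{\widehat}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{A sharp threshold for the biases of universal neural networks\\ via linear-invariant subspaces of $L_p(\R^n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One-hidden layer neural networks are known to be dense in $L_p(\R)$, $1<p<\infty$, for every nonzero activation function in $L_p(\R)$. We ask how small a set of biases, fixed in advance, can serve all these activation functions. For $1<p<2$ we find the sharp exponent: the threshold lies at $\exp((\log 1/r)^{1-p/2})$ biases distinguishable at resolution $r$. For $p\ge 2$ every positive exponent suffices, yet finitely many biases are enough only for $p=2$, where exactly three are needed. The positive results come from a theorem on subspaces of $L_p(\R^n)$ that are invariant under invertible linear maps, with no translation invariance assumed.

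\noindent{\em Key Words:} Neural networks, universal approximation, biases, invariant subspaces, Wiener's Tauberian theorem, metric entropy.\\
{\em MSC2020:} Primary: 41A30, 42A65; Secondary: 68T07, 46E30.
\end{abstract}

\section{Introduction and main results}

This paper studies how much of the parameter space of a neural network is needed for approximation in $L_p(\R)$ when nothing is assumed about the activation function beyond membership in that space. The answer depends on $p$, and we determine the exponent that governs it.

On compact sets, universal approximation goes back to Cybenko \cite{Cy} and holds for all continuous non-polynomial activation functions \cite{LLPS}. On the whole line, Wiener's Tauberian theorem \cite{Wi} says that the translates of $f\in L_2(\R)$ span a dense subspace exactly when $\wh f\neq0$ almost everywhere. Probst and Schneider \cite[Thm.~1]{PS} showed that the condition on $\wh f$ disappears once dilations are admitted. For $\Theta\subseteq\R$ put
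\[
N_f(\Theta):=\Big\{\sum_{i=1}^N\lambda_i f(\alpha_i x-\theta_i):\ N\in\N,\ \lambda_i\in\R,\ \alpha_i\in\R\setminus\{0\},\ \theta_i\in\Theta\Big\},
\]
and call $\Theta$ \emph{$p$-universal} if $N_f(\Theta)$ is dense in the real space $L_p(\R)$ for \emph{every} nonzero $f\in L_p(\R)$. Their theorem states that $\R$ is $2$-universal. As they point out, a result of Aleksandrov \cite[Thm.~6.1]{Al} gives the same for all $1<p<\infty$.

We measure smaller sets as follows. For bounded $\Theta\subseteq\R^n$ let $\PP(\Theta,r)$ be the largest number of points of $\Theta$ with mutual distances at least $r$. Let $\gamma>0$. A bounded set $\Theta$ is \emph{$\gamma$-thin} if
\[
\PP(\Theta,e^{-s})\le\exp(s^\gamma)\quad\text{for all large }s.
\]
A set is \emph{$\gamma$-thick} if it contains three bounded sets $\Theta_1,\Theta_2,\Theta_3$, at positive distance from one another, with
\[
\min_i\PP(\Theta_i,e^{-s})\ge\exp(s^\gamma)\quad\text{for arbitrarily large }s.
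\]

\begin{thm}[{\bf Universal sets of biases in $L_p(\R)$}]\label{thm:NN}
Let $1<p<\infty$ and $\Theta\subseteq\R$.
\begin{enumerate}[(i)]
\item If $\Theta$ is $\gamma$-thick for some $\gamma>\max\{0,1-p/2\}$, then $\Theta$ is $p$-universal.
\item If $\Theta$ is $\gamma$-thin for some $0<\gamma<1-p/2$, then $\Theta$ is not $p$-universal.
\item A finite set $\Theta$ is $p$-universal if and only if $p=2$ and $\Theta$ has at least three elements.
\end{enumerate}
\end{thm}

For a union of three separated translates of any bounded set, (i) and (ii) decide universality for all $p\in(1,2)$ with at most one exception. For example, if $0<\gamma<1/2$, the bounded countable set
\[
\Theta_\gamma=\big\{j+\exp\big(-(\log m)^{1/\gamma}\big):\ j\in\{0,2,4\},\ m\in\N\big\}
\]
satisfies $\log\PP(\Theta_\gamma,e^{-s})\asymp s^\gamma$. It is therefore $p$-universal for $p>2-2\gamma$ and not for $p<2-2\gamma$.

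The positive assertions are special cases of a result in $\R^n$. We call a subspace $U\subseteq L_p(\R^n)$ \emph{linear-invariant} if $v\circ M\in U$ for all $v\in U$ and all invertible real matrices $M$. We write $f_\theta:=f(\cdot-\theta)$.

\begin{thm}[{\bf Linear-invariant subspaces in $L_p(\R^n)$}]\label{thm:sub}
Let $1<p<\infty$, let $U\subseteq L_p(\R^n)$ be a closed linear-invariant subspace, and let $0\ne f\in L_p(\R^n)$. Put $\Theta=\{\theta\in\R^n: f_\theta\in U\}$. Then $U=L_p(\R^n)$ in each of the following cases:
\begin{enumerate}[(a)]
\item $p=2$ and $\Theta$ has at least three elements;
\item $\Theta$ is $\gamma$-thick for some $\gamma>\max\{0,1-p/2\}$.
\end{enumerate}
\end{thm}

The theorem on affine-invariant subspaces in \cite[Thm.~2]{PS} is the case $p=2$, $\Theta=\R^n$. Its proof begins with the description of translation-invariant subspaces, which is not available here. We use dilations instead, which become translations in the variable $\log|x|$.

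Several earlier results are close to ours. Restricted biases were studied by Hornik \cite{Ho}: on compact sets an arbitrarily small interval of biases suffices, and a single bias does for analytic activation functions. There the biases are chosen according to the activation function; see also \cite[Sect.~3]{Pi}. With unrestricted biases, density is dual to uniqueness for the continuous wavelet transform, treated by Bui and Laugesen \cite{BL}. The exponent $1-p/2$ arises from combining two classical themes. One is the critical dimension $2-2/p$ for zero sets in the $L_p$ closure problem, due to Beurling \cite{Be} and Salem \cite{Sa}. The other is the size of boundary zero sets of smooth and Gevrey analytic functions, studied by Carleson \cite{Ca} and Hru\v{s}\v{c}\"ev \cite{Hr}. For $p>2$ we need a solution of a convolution equation supported on a half-line. This is closely related to the constructions of Abakumov and Borichev \cite{AB} in $\ell_p$, $p>2$. We prove the versions of these facts that we use.

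Throughout, $1/p+1/q=1$ and $\wh H(t)=\int H(u)e^{-itu}\,du$. The letters $c,C$ denote positive constants that may change from line to line. In Sections \ref{sec:pos}--\ref{sec:fin} the scalars are complex.

\section{Linear-invariant subspaces in $L_p(\R^n)$}\label{sec:pos}

In this section we prove Theorem \ref{thm:sub}. The first step reduces it to closed translation-invariant subspaces of $L_p(\R)$. Recall that these are stable under convolution with $L_1(\R)$.

Let $\HH_\ell$ be the space of spherical harmonics of degree $\ell$ on $S^{n-1}$. For $n=1$ only $\ell=0,1$ occur, and $S^0$ carries the counting measure. For $v\in L_p(\R^n)$, $H\in L_p(\R)$ and $Y\in\HH_\ell$ put
\[
v_Y(u):=e^{nu/p}\int_{S^{n-1}}v(e^u\omega)Y(\omega)\,d\omega,\qquad
(H\otimes_pY)(x):=|x|^{-n/p}H(\log|x|)\,Y(x/|x|).
\]
In polar coordinates one sees that $v\mapsto v_Y$ and $H\mapsto H\otimes_pY$ are bounded between $L_p(\R^n)$ and $L_p(\R)$, and that
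\begin{equation}\label{eq:dual}
\int_{\R^n}v\cdot(G\otimes_qY)\,dx=\int_\R v_YG\,du,\qquad G\in L_q(\R).
\end{equation}
The next proof adapts the usual raising-operator argument for degenerate principal series, cf.\ \cite{HL}.

\begin{lem}\label{lem:structure}
Let $U\subseteq L_p(\R^n)$ be closed and linear-invariant. There are closed translation-invariant subspaces $X_0,X_1\subseteq L_p(\R)$ such that $v\in U$ if and only if $v_Y\in X_{\ell\bmod2}$ for all $\ell$ and all $Y\in\HH_\ell$.
\end{lem}

\begin{proof}
Let $X_\ell$ consist of all $H$ with $H\otimes_pY\in U$ for every $Y\in\HH_\ell$. This space is closed, and it is translation-invariant because $U$ is invariant under dilations.

The $\HH_\ell$ are inequivalent irreducible representations of $O(n)$. By Schur's orthogonality relations, for $Y,Z\in\HH_\ell$ the function $v_Y\otimes_pZ$ is the integral of $v\circ O$ over $O(n)$ against a matrix coefficient. Hence $v\in U$ implies $v_Y\in X_\ell$. In particular, $H\in X_\ell$ as soon as $H\otimes_pY\in U$ for one nonzero $Y\in\HH_\ell$. Conversely, applying the approximate identity $c_m(1+\omega\cdot\omega')^m$ in the angular variable shows that every $v$ is a limit of finite sums of functions $v_Y\otimes_pZ$ with $Y,Z$ of equal degree. Thus $v\in U$ if and only if $v_Y\in X_\ell$ for all $\ell$ and $Y\in\HH_\ell$.

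It remains to prove $X_\ell=X_{\ell+2}$ for $n\ge2$. Put $z=x_1+ix_2$ and $Y_\ell=z^\ell|_{S^{n-1}}$. Take $H\in X_\ell$ smooth with $H'\in L_p$; such functions are dense in $X_\ell$ by mollification. The function $v=H\otimes_pY_\ell$ satisfies $|x||\nabla v|\in L_p$. Differentiating along one-parameter groups of matrices therefore gives $x_i\partial_jv\in U$ for all $i,j$. Consequently
\[
z(\partial_1+i\partial_2)v=(H'-aH)\otimes_pY_{\ell+2}\in U,\qquad a:=\ell+n/p>0.
\]
Since $H=-\int_0^\infty e^{-as}(H'-aH)(\cdot+s)\,ds$, we get $H\in X_{\ell+2}$. So $X_\ell\subseteq X_{\ell+2}$. The annihilator $U^\perp\subseteq L_q(\R^n)$ is also linear-invariant, and by \eqref{eq:dual} the spaces attached to it are the $X_\ell^\perp$. The same argument gives $X_\ell^\perp\subseteq X_{\ell+2}^\perp$, whence equality.
\end{proof}

We apply this to differences of two translates, for which we need two lemmas.

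\begin{lem}\label{lem:parity}
Let $0\neq f\in L_p(\R^n)$ and let $\theta_1,\theta_2,\theta_3$ be distinct. At least one of $f_{\theta_1}-f_{\theta_2}$ and $f_{\theta_1}-f_{\theta_3}$ is neither even nor odd.
\end{lem}

\begin{proof}
Suppose $h=f_\theta-f_{\theta'}$, $\theta\ne\theta'$, satisfies $h(x)+\sigma h(-x)=0$ with $\sigma=\pm1$. This means that $g(x):=f(x)-\sigma f(-x-\theta-\theta')$ satisfies $g_\theta=g_{\theta'}$. A periodic function in $L_p$ vanishes, so $|f(x)|=|f(-x-\theta-\theta')|$. If this happened for both pairs, $|f|$ would have the period $\theta_2-\theta_3$, and $f$ would vanish.
\end{proof}

\begin{lem}\label{lem:decay}
Let $h=f_\theta-f_{\theta'}$, $Y\in\HH_\ell$ and $\varphi\in C_c^\infty(\R)$. Then
\[
|h_Y*\varphi(u)|\le C_{Y,\varphi}\|f\|_p\min\{1,|\theta-\theta'|e^{-u}\},\qquad u\in\R.
\]
\end{lem}

\begin{proof}
Put $\psi^u=\varphi(u-\cdot)\otimes_qY$. Then $\psi^u(x)=e^{-nu/q}\psi^0(e^{-u}x)$ with $\psi^0\in C_c^\infty(\R^n)$. Hence $\|\psi^u\|_q$ is constant and $\|\nabla\psi^u\|_q=Ce^{-u}$. By \eqref{eq:dual},
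\[
h_Y*\varphi(u)=\int f(x)\big(\psi^u(x+\theta)-\psi^u(x+\theta')\big)\,dx,
\]
and H\"older's inequality finishes the proof.
\end{proof}

For $p\ne2$ the following lemma takes the place of Wiener's theorem.

\begin{lem}\label{lem:tauber}
Let $X\subseteq L_p(\R)$ be a closed translation-invariant subspace and $\gamma>\max\{0,1-p/2\}$. Suppose that $H_m\in X$ converge uniformly to a function $H\neq0$, and that for some $s_m\to\infty$
\[
|H_m(u)|\le C\min\{1,e^{-u}\},\qquad \|H_m\one_{(-\infty,-s_m)}\|_p\le\exp(-s_m^\gamma).
\]
Then $X=L_p(\R)$.
\end{lem}

\begin{proof}
We use an elementary estimate. If $|\wh\phi|\le1$, $\wh\phi$ has Lipschitz constant at most $1/\delta$, and $\wh\phi$ vanishes off a set of measure $V$, then
\begin{equation}\label{eq:CB}
\|\phi\|_r\le CV^{1/2}\delta^{1/2-1/r}\quad(1\le r\le2),\qquad \|\phi\|_r\le CV^{1-1/r}\quad(r\ge2).
\end{equation}
The first bound follows from $\|(1+\delta|u|)\phi\|_2\le CV^{1/2}$ and H\"older's inequality. The second is the Hausdorff--Young inequality.

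It suffices to show that $X$ contains every $\psi$ with $\wh\psi\in C_c^\infty$. Fix $\beta$ with $\max\{0,1-p/2\}<\beta<\min\{\gamma,1\}$. For large $m$ write
\[
s=s_m,\qquad L=s^\beta,\qquad \delta=L/s,\qquad P=H_m\one_{[-s,\infty)}.
\]
Constants will not depend on $m$. The function $\wh P$ is holomorphic for $\Im t<1$, and
\begin{equation}\label{eq:growth}
|\wh P(t)|\le Cs\exp(s\max\{0,-\Im t\}),\qquad\Im t\le1/2.
\end{equation}
In the strip $0<\Im t<1/2$ it converges, as $m\to\infty$, to $\int H(u)e^{-itu}du$, which does not vanish identically. So $|\wh P|\ge c$ at a fixed point of the strip. The harmonic measure of this point has a positive continuous density on $\R$. By \eqref{eq:growth} and the subharmonicity of $\log|\wh P|$,
\begin{equation}\label{eq:log}
\int_I\log^+\frac1{|\wh P(t)|}\,dt\le C_I\log s\quad\text{for every bounded interval }I.
\end{equation}

Cover the support of $\wh\psi$ by $O(1/\delta)$ consecutive intervals of length $\delta$. Call one of them \emph{bad} if $|\wh P|<e^{-L}$ on all of it, and \emph{good} otherwise. By \eqref{eq:log}, the bad intervals have total length at most $C(\log s)/L$.

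A good interval contains a point $t_0$ with $|\wh P(t_0)|\ge e^{-L}$, while $|\wh P|\le e^{9L}$ for $|t-t_0|\le8\delta$ by \eqref{eq:growth}. By Jensen's formula, $\wh P$ has at most $CL$ zeros in the disc $|t-t_0|<4\delta$. Divide by their Blaschke product for this disc. Harnack's inequality bounds the modulus of the quotient from below by $e^{-CL}$ for $|t-t_0|\le\delta$. Thus
\begin{equation}\label{eq:lower}
|\wh P(t)|\ge\exp(-CL\log s)
\end{equation}
at each point of the good interval at distance at least $s^{-q}$ from these zeros. All good intervals together give rise to at most $CL/\delta=Cs$ zeros.

Choose Lipschitz functions $\chi_1,\chi_2\colon\R\to[0,1]$ as follows. The first equals $1$ on the bad intervals, vanishes at distance $\delta$ from them, and has slope at most $1/\delta$. The second equals $1$ within $s^{-q}$ of the real parts of the above zeros, vanishes at distance $2s^{-q}$, and has slope at most $s^q$. Write $\psi=\psi_1+\psi_2+\psi_3$ with
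\[
\wh\psi_1=\chi_1\wh\psi,\qquad \wh\psi_2=(1-\chi_1)\chi_2\wh\psi,\qquad\wh\psi_3=(1-\chi_1)(1-\chi_2)\wh\psi.
\]
For $p\le2$, \eqref{eq:CB} gives
\[
\|\psi_1\|_p\le C(\log s)^{1/2}s^{(1-p/2-\beta)/p}\to0,\qquad\|\psi_2\|_p\le Cs^{-1/2}\to0.
\]
For $p>2$ both norms tend to $0$ by the second bound in \eqref{eq:CB}. Finally, $\psi_3=P*\phi$ with $\wh\phi=\wh\psi_3/\wh P$. From \eqref{eq:lower}, the bound $|\wh P'|\le Cs^2$ on $\R$, and \eqref{eq:CB} with $r=1$ we get $\|\phi\|_1\le\exp(CL\log s)$. Therefore
\[
\|\psi_3-H_m*\phi\|_p\le\exp(Cs^\beta\log s-s^\gamma)\to0.
\]
As $H_m*\phi\in X$, we conclude that $\psi\in X$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Fix $j\in\{0,1\}$. By Lemma \ref{lem:structure} we have to show $X_j=L_p(\R)$. Note that if $h$ is neither even nor odd, then $h_Y*\varphi\ne0$ for some $\varphi\in C_c^\infty(\R)$ and some $Y$ of degree congruent to $j$ modulo $2$.

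(a) Lemma \ref{lem:parity} provides such an $h=f_\theta-f_{\theta'}\in U$. Then $0\ne H:=h_Y*\varphi\in X_j$. The Fourier transform of $H\one_{(-\infty,0)}$ belongs to the Hardy space $H^2$ of the upper half-plane. That of $H\one_{[0,\infty)}$ is holomorphic for $\Im t<1$, by Lemma \ref{lem:decay}. So $\wh H$ is almost everywhere the nontangential limit of a nonzero holomorphic function on $0<\Im t<1$. By the Luzin--Privalov theorem \cite[Ch.~III]{Ko}, such limits cannot vanish on a set of positive measure. Wiener's theorem gives $X_j=L_2(\R)$.

(b) Let $\Theta_i$ and $s_m\to\infty$ be as in the definition of thickness. Open balls of radius $e^{-s_m}/2$ around $e^{-s_m}$-separated points are disjoint. Hence there are $\theta_{i,m}\in\Theta_i$ with
\begin{equation}\label{eq:pigeon}
\int_{|x|<e^{-s_m}/2}|f_{\theta_{i,m}}|^p\,dx\le\|f\|_p^p\exp(-s_m^\gamma),\qquad i=1,2,3.
\end{equation}
Along a subsequence, $\theta_{i,m}\to\theta_i$ with distinct limits. By Lemma \ref{lem:parity} we may assume that $h=f_{\theta_1}-f_{\theta_2}$ is neither even nor odd. Choose $Y,\varphi$ as above and put
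\[
H_m=(f_{\theta_{1,m}}-f_{\theta_{2,m}})_Y*\varphi\in X_j.
\]
These functions converge uniformly to $h_Y*\varphi\neq0$, and Lemma \ref{lem:decay} bounds them by $C\min\{1,e^{-u}\}$. By \eqref{eq:pigeon}, their $L_p$ norms on $(-\infty,-s_m-C)$ are at most $C\exp(-s_m^\gamma/p)$. Lemma \ref{lem:tauber} applies with $s_m+C$ and a slightly smaller $\gamma$.
\end{proof}

\section{Proper invariant subspaces for $1<p<2$}\label{sec:thin}

Call $\Theta\subseteq\R$ \emph{$p$-exceptional} if some proper closed linear-invariant subspace of $L_p(\R)$ contains all the translates $f_\theta$, $\theta\in\Theta$, of a nonzero real function $f$. Replacing $f(x)$ by $f(ax+b)$ shows that this property is preserved under invertible affine maps of $\Theta$. The aim of this section is to prove that thin sets are exceptional. We first construct a Salem-type set on which $it$ is the Fourier transform of a small, rapidly decaying measure on a half-line.

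\begin{lem}\label{lem:K}
Let $1<p<2$, $0<\beta<1-p/2$ and $\epsilon>0$. There are a symmetric compact set $K\subset\R$, a symmetric probability measure $\mu$ on $K$ with $\wh\mu\in L_q(\R)$, a number $0<\epsilon'\le\epsilon$ and a complex measure $\nu$ on $[0,\infty)$ such that
\[
\wh\nu(t)=it\quad(t\in K),\qquad\int w\,d|\nu|\le\epsilon/2,\qquad\text{where }w(s):=\exp\big((\epsilon's)^\beta\big).
\]
\end{lem}

\begin{proof}
Choose $0<\kappa<1-2/q$ with $\kappa/(1+\kappa)>\beta$. This is possible because $\kappa=1-2/q$ gives $\kappa/(1+\kappa)=1-p/2$. Next choose integers $2\le a<b$ with $d:=\log a/\log b\in(2/q,1-\kappa)$.

We use a standard random Cantor set, cf.\ \cite{LP}. Starting from $[0,1]$, divide each surviving interval into $b$ equal parts and keep $a$ of them, chosen uniformly and independently for different intervals. Let $\mu_m$ be the normalized Lebesgue measure on the $a^m$ intervals of stage $m$, and let $\mu_\infty$ be the weak limit. Given stage $m$, the difference $\wh\mu_{m+1}(u)-\wh\mu_m(u)$ is a sum of $a^m$ independent centred variables, each bounded by $Ca^{-m}\min\{1,b^m/|u|\}$. The Marcinkiewicz--Zygmund inequality yields
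\[
\big(\mathbb E|\wh\mu_\infty(u)|^q\big)^{1/q}\le C\sum_{m\ge0}a^{-m/2}\min\{1,b^m/|u|\}\le C(1+|u|)^{-d/2}.
\]
Since $dq>2$, some realization has $\wh\mu_\infty\in L_q$. Let $\mu$ be its symmetrization and $K\subseteq[-1,1]$ the support of $\mu$, a Lebesgue null set.

Put $r_m=b^{-m}$. Form $T_m\subset K$ by choosing a point in each interval of stage $m$ and in each reflected interval. An interval of length $R\ge r_m$ contains at most $C(R/r_m)^d$ points of $T_m$. Because $1-\kappa>d$, the function
\[
S(\zeta):=\sum_{m\ge0}\sum_{\tau\in T_m}\frac{r_m^{1-\kappa}}{\zeta+r_m-i\tau}
\]
is holomorphic off $K^\sharp:=[-1,0]+iK$ and vanishes at infinity. Its real part is positive for $\Re\zeta>0$. For $t\in K$, a single term with $r_m\asymp x$ shows that $\Re S(x+it)\to\infty$ as $x\searrow0$.

Now let $0<\delta=\delta(t):=\dist(t,K)\le1$ and $|x|\le c_0\delta$, where $c_0\le1/2$. A term with $\delta\le r_m<b\delta$ and $|t-\tau|\le2r_m$ contributes at least $(b\delta)^{-\kappa}/13$ to $\Re S(x+it)$. Only terms with $r_m<\delta$ can have negative real part, and their total loss is at most
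\[
|x|\sum_{r_m<\delta}r_m^{1-\kappa}\sum_{\tau\in T_m}|t-\tau|^{-2}\le C|x|\sum_{r_m<\delta}r_m^{1-\kappa}(\delta/r_m)^d\delta^{-2}\le Cc_0\delta^{-\kappa}.
\]
For small $c_0$ we thus have
\begin{equation}\label{eq:ReS}
\Re S(x+it)\ge c\,\delta(t)^{-\kappa},\qquad |x|\le c_0\delta(t),\quad 0<\delta(t)\le1.
\end{equation}

Let $t_1=1+\max K$. Let $\mathcal C$ be the positively oriented closed curve consisting of the graph $-c_0\delta(t)+it$, $|t|\le t_1$, and three segments with corners at $-2\pm it_1$. For $0<x<1$ the curve $\mathcal C+x$ surrounds $K^\sharp$, and
\[
k(s):=\frac1{2\pi i}\int_{\mathcal C+x}\big(1-e^{-S(\zeta)}\big)e^{s\zeta}\,d\zeta=-\frac1{2\pi i}\int_{\mathcal C+x}e^{-S(\zeta)+s\zeta}\,d\zeta
\]
does not depend on $x$. Since $|e^{-S}|\le1$ on the shifted graph, we may let $x\searrow0$. Then \eqref{eq:ReS} gives, for $s\ge0$,
\[
|k(s)|+|k'(s)|\le Ce^{-c_0s}+C\sup_{0<\delta\le1}\exp(-c\delta^{-\kappa}-c_0\delta s)\le C\exp\big(-cs^{\kappa/(1+\kappa)}\big).
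\]
By Cauchy's formula, $\int_0^\infty k(s)e^{-s\zeta}ds=1-e^{-S(\zeta)}$ for $\Re\zeta>0$. Hence the Fourier transform of $k\one_{[0,\infty)}$ equals $1$ on $K$. Its distributional derivative is a measure $\nu$ with $\wh\nu(t)=it$ on $K$ and $M:=\int\exp(s^\beta)\,d|\nu|<\infty$.

Finally, replace $K$ and $\mu$ by their images under $t\mapsto\epsilon't$, and replace $\nu$ by $\epsilon'$ times its image under $s\mapsto s/\epsilon'$. The identity $\wh\nu(t)=it$ persists, and $\int w\,d|\nu|=\epsilon'M\le\epsilon/2$ for small $\epsilon'$.
\end{proof}

\begin{thm}\label{thm:thin}
Let $1<p<2$ and $0<\gamma<1-p/2$. Every $\gamma$-thin set $\Theta\subset\R$ is $p$-exceptional, and $f$ can be chosen with compact support.
\end{thm}

\begin{proof}
We may assume $\emptyset\ne Z:=-\Theta\subset(0,1)$ and $\PP(Z,e^{-s})\le\exp(C(1+s)^\gamma)$ for $s\ge0$. The plan is to make the Mellin transform of $f$ about each point of $Z$ vanish on $K$. We achieve this by placing corrections at the nodes of a tree that approaches $Z$ in few generations.

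\smallskip
\emph{Step 1: Building blocks.} Choose a real $\phi\in C_c^\infty((1,2))$ that is orthogonal to $1,x,x^2$ and satisfies $\int\phi(x)x^{-1/q}dx=1$. Put
\[
A(y,t):=\int\phi(x)|x-y|^{-1/q+it}\,dx,\qquad B(y,t):=A(y,t)/A(0,t).
\]
Fix $0<\epsilon<\min\{1/8,1/q\}$ so small that $|A(0,t)|\ge1/2$ for complex $|t|<\epsilon$. In this disc $B$ is holomorphic in $t$. The vanishing moments give
\begin{equation}\label{eq:B}
B(0,t)=1,\qquad|B(y,t)|+|\partial_yB(y,t)|\le C(1+|y|)^{-3}.
\end{equation}
The functions $\phi_{v,s}(x):=e^{s/p}\phi(e^s(x-v))$ all have the same $L_p$ norm, and
\begin{equation}\label{eq:atom}
\int\phi_{v,s}(x)|x-y|^{-1/q+it}\,dx=A(0,t)\,e^{-ist}B(e^s(y-v),t).
\end{equation}
Fix $\beta\in(\gamma,1-p/2)$ and take $K,\mu,\nu,w$ from Lemma \ref{lem:K}. Note that $|t|\le\epsilon/2$ on $K$, that $w(s+s')\le w(s)w(s')$, and that $w(s)\le e^{1+\epsilon s}$.

\smallskip
\emph{Step 2: The tree.} Let $\lambda_m$ be the uniform probability measure on a maximal $e^{-m}$-separated subset of $Z$, and let $\lambda=\sum_{m\ge1}m^{-2}\lambda_m$. Its mass is less than $2$, and
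\begin{equation}\label{eq:mass}
\lambda\big((z-e^{-s},z+e^{-s})\big)\ge\exp(-C(1+s)^\gamma),\qquad z\in Z,\ s\ge0.
\end{equation}

Let $0<\eta\le1/4$, to be fixed in Step 5. Constants are independent of $\eta$ unless indicated. Generation $0$ has the \emph{nodes} $0,1$ and the \emph{cell} $(0,1)$. Each cell $J=(a,b)$ of generation $j$ that meets $Z$ is subdivided as follows. Take a median $x_J\in J$ of $\lambda|_J$ and put $h(x)=\log\frac{x-a}{b-x}$. The points $v\in J$ with $h(v)\in h(x_J)+\eta\Z$ are nodes of generation $j(v)=j+1$. The open intervals between consecutive ones are cells of generation $j+1$. For such a node let $v'$ be a nearest endpoint of $J$, which is a node of generation $j$, and let $d_v=|v-v'|$. Put $d_0=d_1=1$.

By the choice of medians, cells of generation $j$ have $\lambda$-mass at most $2^{1-j}$. Since $1\le h'(x)\dist(x,\partial J)\le2$, each new cell $J'\subset J$ satisfies
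\begin{equation}\label{eq:cell}
\tfrac{\eta}3\dist(x,\partial J)\le|J'|\le2\eta\dist(x,\partial J),\qquad x\in\overline{J'}.
\end{equation}
A point of $Z$ is either a node or lies in cells of all generations. So $Z$ is contained in the closure of the set of nodes.

Put $\Lambda=1/(3\eta)>1$ and $\sigma_v=\log(1/(\eta^2d_v))$. Call $v$ \emph{active} at $s$ if $s\ge\sigma_v$. We claim that
\begin{equation}\label{eq:sep}
e^s|v-y|\ge\Lambda^{j(v)-j(y)+1}\quad\text{if $v\ne y$ are nodes, $j(v)\ge j(y)$, and $v$ is active at $s$.}
\end{equation}
If $j(v)=j(y)$, then $y$ lies outside the cells adjacent to $v$, so $|v-y|\ge\eta d_v/3$. If $j(v)>j(y)$, then $y$ lies outside the cell of generation $j(y)$ containing $v$. Repeated use of \eqref{eq:cell} gives $|v-y|\ge(2\eta)^{j(y)-j(v)+1}d_v$. In both cases \eqref{eq:sep} follows from $e^sd_v\ge\eta^{-2}$. In particular, the nodes active at $s$ are $e^{-s}$-separated.

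We also claim that
\begin{equation}\label{eq:count}
\sum_{v\text{ active at }s}\Lambda^{j(v)}\le\exp\big(C_\eta(1+s)^\gamma\big).
\end{equation}
An active node has $d_v\ge e^{-s}$. If $j(v)\ge2$, let $J\subset J^+$ be the cells of generations $j(v)-1$ and $j(v)-2$ containing $v$, and take $z\in Z\cap J$. By \eqref{eq:cell}, $(z-d_v,z+d_v)\subset J^+$. Comparing \eqref{eq:mass} with $\lambda(J^+)\le2^{3-j(v)}$ gives $j(v)\le C(1+s)^\gamma$. Each generation has at most $C\PP(Z,e^{-s})$ cells that meet $Z$ and have length at least $e^{-s}$. Each of these produces at most $1+2s/\eta$ nodes with $d_v\ge e^{-s}$, because $|h(v)|\le s$ for such nodes. This proves \eqref{eq:count}.

\smallskip
\emph{Step 3: The equations.} Let $\mathcal X$ be the Banach space of families $H=(H_v)$ of functions on $[0,\infty)$, indexed by the nodes, such that $H_v(s)=0$ for $s<\sigma_v$ and
\[
\|H\|:=\sup_v\Lambda^{-j(v)}\|wH_v\|_\infty<\infty.
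\]
Since $\gamma<\beta$, \eqref{eq:count} gives $\sum_v\|H_v\|_1<\infty$. Hence
\begin{equation}\label{eq:f}
f:=\int_0^1\phi_{5,s}\,ds+\sum_v\int_0^\infty H_v(s)\phi_{v,s}\,ds
\end{equation}
converges absolutely in $L_p$, and
\[
F(y,t):=\int_0^\infty\Big(\one_{[0,1]}(s)B(e^s(y-5),t)+\sum_vH_v(s)B(e^s(y-v),t)\Big)e^{-ist}\,ds
\]
is continuous on $\R\times K$. For a node $u$ we have
\begin{equation}\label{eq:diff}
F(u,t)-F(u',t)=\wh H_u(t)+\int_0^\infty\big(R_u^\circ(s,t)+R^H_u(s,t)\big)e^{-ist}\,ds,
\end{equation}
where all terms involving $u'$ are omitted if $j(u)=0$, and
\begin{align*}
R_u^\circ(s,t)&=\one_{[0,1]}(s)\big[B(e^s(u-5),t)-B(e^s(u'-5),t)\big],\\
R^H_u(s,t)&=\sum_{v\ne u}H_v(s)B(e^s(u-v),t)-\sum_vH_v(s)B(e^s(u'-v),t).
\end{align*}
For $|t|<\epsilon$ these functions satisfy
\begin{equation}\label{eq:R}
w(s)|R_u^\circ(s,t)|\le C\min\{1,d_ue^s\},\qquad w(s)|R_u^H(s,t)|\le C\|H\|\Lambda^{j(u)-1}\min\{1,d_ue^s\}.
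\end{equation}
The first bound is immediate from \eqref{eq:B}. For the second, let $y\in\{u,u'\}$ and let $v$ be active at $s$, with $(y,v)\ne(u,u)$. Then
\[
\Lambda^{j(v)}\le\Lambda^{j(u)-1}(1+e^s|v-y|).
\]
This is trivial for $j(v)<j(u)$ and follows from \eqref{eq:sep} otherwise. Since active nodes are $e^{-s}$-separated, summing over these $v$ gives
\[
\sum_v\Lambda^{j(v)}(1+e^s|v-y|)^{-3}\le C\Lambda^{j(u)-1}.
\]
Together with \eqref{eq:B} this settles the case $d_ue^s\ge1$. If $d_ue^s<1$, then $j(u)\ge1$ and $u$ is not active. We pair the two terms belonging to each $v$. By the mean value theorem their difference is at most $C|H_v(s)|\,d_ue^s(1+e^s|v-u|)^{-3}$, and \eqref{eq:R} follows again.

\smallskip
\emph{Step 4: Absorbing an error.} Let $R(s,t)$ be measurable in $s$ and holomorphic in $|t|<\epsilon$, with $w(s)|R(s,t)|\le M\min\{1,d_ue^s\}$. We construct a function $\mathcal E_uR$ of $s$ alone, linear in $R$ and supported in $[\sigma_u,\infty)$, such that
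\begin{equation}\label{eq:E}
\|w\,\mathcal E_uR\|_\infty\le C\eta^{-1/2}M,\qquad\wh{\mathcal E_uR}(t)=\int_0^\infty R(s,t)e^{-ist}\,ds\quad(t\in K).
\end{equation}
Write $\sigma=\sigma_u$. The last integral is unchanged if $R$ is replaced by
\[
\widetilde R(s,t)=\one_{[\sigma,\infty)}(s)R(s,t)+\one_{[\sigma,\sigma+1]}(s)\int_0^\sigma R(s',t)e^{i(s-s')t}\,ds'.
\]
In the second term, $w(s)|e^{i(s-s')t}|\le Cw(s')e^{(\sigma-s')/4}$ because $2\epsilon\le1/4$. Moreover,
\[
\int_\R e^{(\sigma-s')/4}\min\{1,d_ue^{s'}\}\,ds'=C(d_ue^\sigma)^{1/4}=C\eta^{-1/2}.
\]
Thus $w|\widetilde R|\le C\eta^{-1/2}M$. Expand $\widetilde R(s,t)=\sum_{m\ge0}R_m(s)(it)^m$. Cauchy's estimates give $\|wR_m\|_\infty\le C\eta^{-1/2}M\epsilon^{-m}$. Now define
\[
\mathcal E_uR:=\sum_{m\ge0}R_m*\nu^{*m}.
\]
Convolution with $\nu$ preserves support in $[\sigma,\infty)$ and multiplies the weighted supremum norm by at most $\epsilon/2$. On $K$ it multiplies the Fourier transform by $it$. Since $1/w$ is integrable, \eqref{eq:E} follows.

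\smallskip
\emph{Step 5: Conclusion.} By \eqref{eq:R} and \eqref{eq:E}, the linear map $H\mapsto(\mathcal E_uR_u^H)_u$ has norm at most $C\eta^{-1/2}\Lambda^{-1}=3C\eta^{1/2}$ on $\mathcal X$, and $(\mathcal E_uR^\circ_u)_u\in\mathcal X$. Fix $\eta$ so that this norm is less than $1$. Then some $H\in\mathcal X$ solves
\[
H_u+\mathcal E_uR_u^H+\mathcal E_uR_u^\circ=0\quad\text{for all nodes }u.
\]
By \eqref{eq:diff} and induction on the generation, $F(u,\cdot)=0$ on $K$ for every node. By continuity, $F=0$ on $Z\times K$.

The function $g(x)=|x|^{-1/q}\int|x|^{it}d\mu(t)$ is real and nonzero, and it belongs to $L_q(\R)$ because $\wh\mu$ does. Integrating \eqref{eq:f} term by term and using \eqref{eq:atom}, we obtain for $\alpha\neq0$ and $\theta\in\Theta$
\[
\int f(\alpha x-\theta)g(x)\,dx=|\alpha|^{-1/p}\int_K|\alpha|^{-it}A(0,t)F(-\theta,t)\,d\mu(t)=0.
\]
The same holds for $\Re f$. The first term of \eqref{eq:f} is real, supported in $[5,7]$, and nonzero by \eqref{eq:atom} with $y=5$, $t=0$. The other terms are supported in $[0,3]$, so $\Re f\ne0$. The required subspace is $\{v\in L_p(\R):\int v(\alpha x)g(x)\,dx=0\text{ for all }\alpha\ne0\}$.
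\end{proof}

\section{Proper invariant subspaces for $p\ge2$}\label{sec:fin}

We now show that part (a) of Theorem \ref{thm:sub} extends neither to $p>2$ nor to two translates. For $p>2$ this needs two lemmas.

For a real Laurent polynomial $a(z)=\sum a_jz^j$, let $\|a\|_r$ be the $\ell_r$ norm of its coefficients and $\|a\|_{op}$ its norm as a convolution operator on $\ell_p(\Z)$. Neither changes when $z$ is replaced by $z^D$, $D\in\N$. We let $a$ act on $L_p(\R)$ by $aH=\sum a_jH(\cdot-j)$, so that $\|aH\|_p\le\|a\|_{op}\|H\|_p$. Approximation by compactly supported functions shows that
\begin{equation}\label{eq:spread}
\lim_{D\to\infty}\|a(z^D)H\|_p=\|a\|_p\|H\|_p.
\end{equation}

\begin{lem}\label{lem:ladder}
Let $2<p<\infty$, $N\in\N$ and $\epsilon>0$. There are real Laurent polynomials $A,F_1,\dots,F_N$, the $F_j$ containing only positive powers, such that with $F_0=1$ and for $1\le j\le N$
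\[
\|A\|_q=1,\quad\|A\|_{op}\le2N^{1/p},\quad\|F_j\|_p\le e^jj^{-j/p},\quad\|A\|_p\le\epsilon,\quad\|AF_j-F_{j-1}\|_p\le\epsilon.
\]
\end{lem}

\begin{proof}
We use Rudin--Shapiro polynomials \cite{Ru} with gaps. Put $Q_0=\widetilde Q_0=1$ and
\[
Q_{m+1}=Q_m+\zeta\widetilde Q_m,\qquad\widetilde Q_{m+1}=Q_m-\zeta\widetilde Q_m,\qquad\zeta=z^{3^m}.
\]
Both $Q_m$ and $\widetilde Q_m$ have degree $(3^m-1)/2$ and $2^m$ nonzero coefficients, all $\pm1$. On the unit circle, $|Q_m|^2+|\widetilde Q_m|^2=2^{m+1}$. Interpolation between $\ell_2$ and $\ell_\infty$ gives $\|Q_m\|_{op}\le2^{1/p}2^{m/q}$.

Write $a^*(z)=a(1/z)$, $E_m=2^{-m}Q_mQ_m^*-1$ and $V_m=2^{-m}Q_m\widetilde Q_m^*$. Then
\[
E_{m+1}=\tfrac12(\zeta V_m^*+\zeta^{-1}V_m),\qquad V_{m+1}=E_m+\tfrac12(\zeta V_m^*-\zeta^{-1}V_m),
\]
and in each formula the summands have disjoint sets of exponents. Hence $\|V_{m+1}\|_p^p=2^{1-p}(\|V_m\|_p^p+\|V_{m-1}\|_p^p)$. As $p>2$, both $\|V_m\|_p$ and $\|E_m\|_p$ tend to $0$. Thus $P=2^{-m/q}z^{-1}Q_m^*$ and $\Psi=2^{-m/p}zQ_m$ satisfy
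\[
\|P\|_q=\|\Psi\|_p=1,\qquad\|P\|_{op}\le2,\qquad\|P\|_p+\|P\Psi-1\|_p\to0\quad(m\to\infty).
\]

With $b=3^{m+1}$ put $P_i(z)=P(z^{b^i})$ and $\Psi_S(z)=\prod_{i\in S}\Psi(z^{b^i})$ for $S\subseteq\{1,\dots,N\}$. Define
\[
A=N^{-1/q}\sum_{i=1}^NP_i,\qquad F_j=N^{j/q}\frac{(N-j)!}{N!}\sum_{|S|=j}\Psi_S.
\]
Expansions in base $b$ with digits in $[-3^m,3^m]$ are unique. So coefficient norms multiply over different indices $i$, and distinct $P_i$, as well as distinct $\Psi_S$, have disjoint sets of exponents. This gives the three assertions on $A$ for large $m$, and
\[
\|F_j\|_p=\frac{N^{j/q}}{j!}\binom Nj^{-1/q}\le\frac{j^{j/q}}{j!}\le e^jj^{-j/p}.
\]
Up to errors that tend to $0$ in $\ell_p$ as $m\to\infty$, the product $P_i\Psi_S$ equals $\Psi_{S\setminus\{i\}}$ if $i\in S$ and $0$ otherwise. Each set of size $j-1$ arises $N-j+1$ times in this way, so $\|AF_j-F_{j-1}\|_p\to0$.
\end{proof}

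\begin{lem}\label{lem:kernel}
Let $2<p<\infty$. There are a real $k\in L_p(\R)$ supported in $[1,\infty)$ and a nonzero $G\in L_q(\R)$ with $k*G=G$.
\end{lem}

\begin{proof}
Take real Schwartz functions $\varphi\ne0$ and $H_0$ with $H_0*\varphi=\varphi$. We have $\|a\varphi\|_q\le C_\varphi\|a\|_q$ for all Laurent polynomials $a$. Fix $\eta_m\in(0,1]$ with $C_\varphi\sum_{m\ge0}\eta_m<\|\varphi\|_q$.

Starting from $H_0$, $\Gamma_0=1$ and $\Lambda_0=1$, we construct real functions $H_m\in L_p$, real Laurent polynomials $\Gamma_m$ and numbers $\Lambda_m\ge\max\{1,\|\Gamma_m\|_{op}\}$. Writing $\Sigma_m=\exp((2e\Lambda_m/\eta_m)^p)$, we require that $H_{m+1}=H_m$ on $(-\infty,1)$ and
\begin{equation}\label{eq:ind}
\begin{gathered}
\|\Gamma_{m+1}-\Gamma_m\|_q\le\eta_m,\qquad\Sigma_{m+1}\|\Gamma_{m+1}H_{m+1}\|_p\le2^{-m},\\
\|H_{m+1}-H_m\|_p\le\Sigma_m\|\Gamma_mH_m\|_p+2^{-m}.
\end{gathered}
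\end{equation}

For the inductive step we drop the index $m$. Take $A,F_j$ from Lemma \ref{lem:ladder} with $z$ replaced by $z^D$; the parameters $N,\epsilon,D$ will be chosen in this order. Put
\[
\Gamma_{m+1}=\Gamma-\eta A,\qquad\Lambda_{m+1}=\Lambda+2N^{1/p},\qquad W=\sum_{j=1}^N\eta^{-j}F_j\Gamma^jH,\qquad H_{m+1}=H+\one_{[1,\infty)}W.
\]
Since the $F_j$ contain only positive powers, $\|\one_{(-\infty,1)}W\|_p\to0$ as $D\to\infty$. By \eqref{eq:spread},
\[
\limsup_{D\to\infty}\|W\|_p\le\|\Gamma H\|_p\sum_{j\ge1}(e\Lambda/\eta)^jj^{-j/p}\le\Sigma\,\|\Gamma H\|_p,
\]
where we used $y^j/j^j\le e^y$ with $y=(2e\Lambda/\eta)^p$. Next, telescoping gives
\[
\Gamma_{m+1}(H+W)=\eta^{-N}F_N\Gamma^{N+1}H-\eta AH-\sum_{j=1}^N\eta^{1-j}(AF_j-F_{j-1})\Gamma^jH.
\]
As $\|\Gamma_{m+1}\|_{op}\le\Lambda_{m+1}$ for all $D$, another use of \eqref{eq:spread} yields
\[
\limsup_{D\to\infty}\|\Gamma_{m+1}H_{m+1}\|_p\le(e\Lambda/\eta)^NN^{-N/p}\|\Gamma H\|_p+C_{m,N}\,\epsilon.
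\]
The first term decays faster than any exponential in $N$, whereas $\Sigma_{m+1}\le\exp(C_mN)$. So \eqref{eq:ind} holds if we take $N$ large, then $\epsilon$ small, and then $D$ large.

By \eqref{eq:ind}, $H_m\to H$ in $L_p$ and $\Gamma_m\varphi\to G$ in $L_q$ for some $H$ and $G$. The choice of the $\eta_m$ ensures $G\neq0$. Moreover $H_0*G=G$ and $H*G=\lim(\Gamma_mH_m)*\varphi=0$. The function $k=H_0-H$ has the required properties.
\end{proof}

\begin{thm}\label{thm:finite}
For $2<p<\infty$ every finite subset of $\R$ is $p$-exceptional. Every set of two points is $2$-exceptional.
\end{thm}

\begin{proof}
Write $Ev(u)=e^{u/p}(v(e^u)+v(-e^u))$. The operator $E$ maps $L_p(\R)$ onto itself. It turns $v\mapsto v(\alpha\,\cdot)$ into a multiple of a translation.

Let $p>2$ and $\Theta=\{\theta_1,\dots,\theta_m\}$. With $k,G$ from Lemma \ref{lem:kernel} and $T>0$, put $k^T=T^{-1}k(\cdot/T)$ and $G^T=G(\cdot/T)$. Then $k^T*G^T=G^T$, the function $k^T$ is supported in $[T,\infty)$, and $\|k^T\|_p=T^{-1/q}\|k\|_p$. The space
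\[
U=\Big\{v\in L_p(\R):\ \int Ev(u)\,G^T(u-t)\,du=0\ \text{ for all }t\in\R\Big\}
\]
is closed, proper and linear-invariant. For $v$ supported in $\{\rho\le|x|\le R\}$, where $\rho>0$, define
\[
S_Tv(x)=\tfrac12|x|^{-1/p}\int Ev(s)\,k^T(s-\log|x|)\,ds.
\]
Here $\|Ev\|_1\le C_{\rho,R}\|v\|_p$, so $\|S_Tv\|_p\le C_{\rho,R}T^{-1/q}\|v\|_p$. The support of $S_Tv$ lies in $\{|x|\le Re^{-T}\}$. Fubini's theorem and $k^T*G^T=G^T$ give $v-S_Tv\in U$.

Choose $\rho$ so that the intervals $I_i=(-\theta_i-\rho,-\theta_i+\rho)$ are disjoint. Take a bounded interval $\Omega$ containing them and a real $0\ne\phi\in L_p(\Omega)$ vanishing on them. For $f\in L_p(\Omega)$, extended by zero, the functions $v_i=(f\one_{\Omega\setminus I_i})(\cdot-\theta_i)$ are supported in $\{\rho\le|x|\le R\}$ for a fixed $R$. Put
\[
\mathcal Sf=\sum_{i=1}^m(S_Tv_i)(\cdot+\theta_i).
\]
For large $T$ the $i$th summand is supported in $I_i$, and $\|\mathcal S\|<1$ on $L_p(\Omega)$. The function $f=(\mathrm{Id}+\mathcal S)^{-1}\phi$ is real and nonzero. On $I_i$ it equals $-(S_Tv_i)(\cdot+\theta_i)$. Hence $f_{\theta_i}=v_i-S_Tv_i\in U$ for every $i$.

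Now let $p=2$. We may assume $\Theta=\{-1,1\}$. Let $V\neq\{0\}$ be the closed linear-invariant space of even $v\in L_2(\R)$ for which $\wh{Ev}$ is supported in $[-1,1]$. It is the even part of the spectral subspace for $[-1,1]$ of the unitary group $D_sv=e^{s/2}v(e^s\cdot)$. The Fourier transform conjugates $D_s$ to $D_{-s}$, so it maps $V$ onto itself. For even $f$ it follows that $f_{\pm1}\perp V$ if and only if $\wh f\perp\cos(\xi)V$.

The set $\mathcal A=\{u:|\cos e^u|\ge1/2\}$ meets all intervals of length $4$ in sets of measure at least $c$. For such a set the Logvinenko--Sereda theorem (see \cite{Kov}) gives $\|H\|_2\le C\|H\one_{\mathcal A}\|_2$ whenever $\wh H$ is supported in $[-1,1]$. Thus multiplication by $\cos\xi$ is bounded below on $V$, and $\cos(\xi)V$ is closed. Its elements are continuous away from $0$, so it is a proper subspace of the even functions. It is also stable under complex conjugation. We can therefore choose a nonzero, real and even $\wh f$ orthogonal to it. Then $f$ is real, and $f_{\pm1}$ lie in the proper linear-invariant subspace $V^\perp$.
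\end{proof}

\section{Application to neural networks}

It remains to express the results for $n=1$ in terms of networks.

\begin{proof}[Proof of Theorem \ref{thm:NN}]
For real $f$, the space $N_f(\Theta)$ is dense in the real space $L_p(\R)$ exactly when its complex span is dense in the complex one. The closure of that span is the smallest closed linear-invariant subspace containing all $f_\theta$, $\theta\in\Theta$. So $\Theta$ is $p$-universal if and only if it is not $p$-exceptional.

Now (i) follows from Theorem \ref{thm:sub}(b), and (ii) is Theorem \ref{thm:thin}. In (iii), sufficiency is Theorem \ref{thm:sub}(a). Necessity follows from Theorem \ref{thm:finite} for $p\ge2$. For $p<2$ it follows from (ii), since finite sets are $\gamma$-thin for every $\gamma>0$.
\end{proof}

\begin{rem}
The obstructions for $p\ne2$ come from local singularities of the activation function. If $0\ne f\in L_p(\R)$ is locally in $L_r$ for some $r>p$, H\"older's inequality gives \eqref{eq:pigeon} at any three fixed points, for every $\gamma<1$ and all large $s_m$. The proof of Theorem \ref{thm:sub}(b) then shows that any three biases suffice for this $f$. As in \cite[Rem.~1]{PS}, one can also treat activation functions outside $L_p$. For the logistic function $\sigma$ we have $\sigma-\sigma(\cdot-1)\in L_p\cap L_\infty$. Hence the $\sigma$-networks with biases in $\{0,1,2,3\}$ contain a dense subspace of $L_p(\R)$.
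\end{rem}

\begin{rem}
Theorem \ref{thm:NN} describes all $2$-universal sets: they are the sets with at least three points. For $p\ne2$ it determines the critical exponent but does not classify every set. It leaves open the borderline $\gamma=1-p/2$ for $p<2$, the infinite sets that are $\gamma$-thin for all $\gamma>0$ when $p>2$, and sets that are neither thick nor thin, such as $\Z$.
\end{rem}

\end{document}
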